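# Independence of the intermediate levels of the NPA hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchy of Navascués, Pironio and Acín tests whether bipartite correlations are quantum. It is often run at intermediate levels, such as $1+AB$ or $1+AB+AA'B$, which prescribe how many operators of each party may be multiplied together. We ask which logical relations hold between these tests. We prove that two different finite levels are never equivalent. A level can nevertheless follow from one that does not contain it, and we determine exactly the finite levels for which this happens. The others, which include all the standard orders, are fully independent: any monotone assignment of numbers to finitely many of them is the list of upper bounds of a single Bell inequality. In particular, every finite nonincreasing sequence is a convergence curve of the hierarchy. Finally, we determine which infinite levels characterize the quantum set.

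## 1 Introduction

The standard way to show that a behavior $P(a,b)$ has no quantum model is the method of Navascués, Pironio and Acín [1]. One chooses a set of products of measurement operators and looks for a positive semidefinite matrix, called a certificate, that could be their moment matrix. Taking all products of length at most $n$ gives the test of order $n$. These tests converge to the set $Q$ of behaviors obtained from commuting measurements.

The matrices grow quickly with $n$, so [1] also introduced intermediate certificates, in which products are selected by the number of factors of each party. These are now used routinely, and the level $1+AB$ defines the almost quantum set [2]. The tool given in [1] for comparing two such tests is its Lemma 7: a larger span of operators gives a test that is at least as strong. Are there any other relations?

The answer does not follow from comparing the matrices, because a behavior records only moments of degree two. One certificate may fail to extend to a larger level while another certificate of the same behavior does. There are in fact hidden relations: we will see that $1+AB$ implies $1+AA'$.

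Earlier work mostly compares a level with $Q$. Lower bounds on the order needed for certain games appear in [3, 4]. There is a game whose value no finite order attains [5], and no finite order describes $Q$ even in the CHSH scenario [6, 7]. It follows that infinitely many steps of the hierarchy are strict, but not which ones. The choice of operators has been studied numerically in [8].

The closest results concern one-sided hierarchies, in which one party contributes a single projector. These still converge to $Q$ [9, 10]. Wang [11] found inequalities that are tight at order two but need unbounded order in either one-sided hierarchy. To our knowledge, general intermediate levels have not been compared before.

Section 2 fixes the definitions, and Section 3 presents the parity systems that we use to separate levels. In Section 4 we prove that distinct finite levels are inequivalent, decide when the converse of Lemma 7 of [1] holds, and classify the levels that characterize $Q$. In Section 5 we construct Bell inequalities with prescribed bounds. Section 6 lists open questions.

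## 2 Definitions

### 2.1 Words and levels

A scenario has finitely many inputs $X$ for Alice and $Y$ for Bob, each with finitely many outputs. A behavior is a nonnegative, normalized, no-signalling table $P(a,b)$.

Let $\mathcal A=\mathcal A_A\otimes\mathcal A_B$ be the universal $*$-algebra generated by projective measurements $\{E_a\}$ and $\{E_b\}$, one for each input, with Alice's commuting with Bob's. A *letter* is a linear combination of the projectors of one input. A *word of type* $(p,q)$ is a product of $p$ letters of Alice and $q$ letters of Bob. The identity is a letter, so such a word also has every larger type. A type is *mixed* if $p,q\ge1$, and *pure* otherwise.

**Definition 1.** A *level* is a set $\Lambda\subseteq\mathbb N^2$ that contains $(1,0)$ and $(0,1)$ and is closed under decreasing either coordinate. We write $\mathcal W_\Lambda$ for the span of the words with type in $\Lambda$.

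Order $n$ is the level $\{p+q\le n\}$. We write $R_{i,j}=\{p\le i,\ q\le j\}$. With complete sets of outputs, $1+AB$ is $R_{1,1}$ and $1+AB+AA'B$ is $R_{2,1}$.

For a finite level, put
$$\alpha=\max\{p:(p,0)\in\Lambda\},\qquad \alpha_1=\max\{p:(p,1)\in\Lambda\},$$
and define $\beta,\beta_1$ likewise for Bob. Alice's *reach* is $\alpha+\alpha_1$, and Bob's is $\beta+\beta_1$. A finite level is *balanced* if $\alpha\le\alpha_1+1$ and $\beta\le\beta_1+1$. The standard orders, the rectangles $R_{i,j}$, and finite unions of balanced levels are balanced.

### 2.2 Certificates

A functional $L$ is *positive on* a subspace if $L(O^\dagger O)\ge0$ for every $O$ in it.

**Definition 2.** A *$\Lambda$-certificate* for $P$ is a Hermitian linear functional $L$ on $\mathcal A$ that is positive on $\mathcal W_\Lambda$ and satisfies $L(E_aE_b)=P(a,b)$. The behaviors that have one form the set $Q^\Lambda$. We say that $\Lambda$ *implies* $\Lambda'$ if $Q^\Lambda\subseteq Q^{\Lambda'}$ in every scenario. Two levels are *equivalent* if each implies the other.

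The matrix $L(O_k^\dagger O_l)$ is a certificate in the sense of [1]. As in Section 5.2 of [1], we require nonnegative probabilities at every level. The next lemma is the reconstruction procedure of [1].

**Lemma 3.** *Let $L$ be Hermitian and positive on $\mathcal W_\Lambda$, with $L(1)=1$. Let $\mathcal H$ be the Hilbert space generated by vectors $[O]$, $O\in\mathcal W_\Lambda$, with $\langle[O],[O']\rangle=L(O^\dagger O')$, and let $\psi=[1]$. There are projective measurements on $\mathcal H$ such that $w\psi=[w]$ for every word $w$ with type in $\Lambda$, however Alice's letters are interleaved with Bob's.*

*Proof.* Let $\mathcal W'$ be spanned by the words of types $(p,q)$ with $(p+1,q)\in\Lambda$. For one input of Alice, the subspaces $[E_a\mathcal W']$ are mutually orthogonal. Represent $E_a$ by the projector onto the closure of $[E_a\mathcal W']$, and assign the remaining orthogonal complement to one output. For $O\in\mathcal W'$ we have $[O]=\sum_a[E_aO]$, so $E_a[O]=[E_aO]$. Do the same for Bob and use induction on the length of $w$. ∎

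We call this the *model* of $L$. Its operators for Alice and Bob need not commute.

## 3 Basic idea of the separations

We use Tseitin's parity constraints [12], played as a nonlocal game in the manner of [13, 14].

Take a connected multigraph with vertex set $V$, and attach one further edge $z$ that has a single endpoint. Sets are added modulo 2. The *star* $\delta v$ is the set of edges at $v$, and $\delta Z=\sum_{v\in Z}\delta v$. The map $\delta$ is injective, and $\delta V=\{z\}$.

A *parity system* gives each party a family of edge sets as inputs. Every edge must lie in an input of each party, and every star in an input of some party. An output assigns a sign to each edge of the input.

For $F\subseteq X$, let $A_X(F)$ be the observable that multiplies Alice's signs on $F$, and define $B_Y(F)$ likewise. Products of these letters are *parity words*. They form a group which is a basis of $\mathcal A$, and those with type in $\Lambda$ span $\mathcal W_\Lambda$. The sum $F(w)$ of the edge sets of the letters of $w$ is a homomorphism on this group.

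The *error* $\varepsilon(P)$ is the sum of the following probabilities:

- for all $X,Y$ and $e\in X\cap Y$, that the parties disagree on $e$;
- for every input and every star contained in it, that the signs on the star multiply to $-1$.

Answering $+1$ everywhere has error zero. Every classical strategy of error zero has $z=+1$, as one sees by multiplying all the stars. We ask which levels can draw this conclusion.

**Definition 4.** A parity system *fools* $\Lambda$ if some $P\in Q^\Lambda$ has error zero and gives $z=-1$ with certainty. It is *solved* by $\Lambda$ if there is a constant $K$ such that $\Pr[z=-1]\le K\varepsilon(P)$ for all $P\in Q^\Lambda$ and all inputs containing $z$.

If one system fools $\Lambda$ and is solved by $\Lambda'$, then $\Lambda$ does not imply $\Lambda'$.

### 3.1 Fooling a level

The following is a form of the pseudo-expectation of Grigoriev and Schoenebeck [15, 16], which was applied to the NPA hierarchy in [3, 4]. Choosing a small side of every cut is the idea behind tangles [17].

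Let $\mu$ be a probability distribution on $V$ with $\mu(v)<1/2$ for all $v$. For a parity word $w$, put
$$\varphi(w)=\operatorname{sign}\big(\tfrac12-\mu(Z)\big)\quad\text{if }F(w)=\delta Z,$$
and $\varphi(w)=0$ if there is no such $Z$. This functional has error zero and gives $z=-1$, as the cases $Z=\emptyset$, $\{v\}$ and $V$ show. If $F(w)+F(w')=\delta Z$, we call $Z$ the *cut* of $w$ and $w'$.

**Proposition 5.** *Let $\mathcal O$ be a set of parity words and let $\eta>0$. Suppose that*

1. *every cut of two words of $\mathcal O$ satisfies $|\mu(Z)-\frac12|>\eta$;*
2. *whenever three words of $\mathcal O$ have pairwise cuts, one of the three cuts has weight at most $\eta$ or at least $1-\eta$.*

*Then $\varphi$ is positive on the span of $\mathcal O$.*

*Proof.* Having a cut is an equivalence relation, and the matrix $\varphi(w^\dagger w')$ is block diagonal with respect to it. The cuts of three equivalent words satisfy $Z_1+Z_2=Z_3$. If $\mu(Z_3)\le\eta$, then $\mu(Z_1)$ and $\mu(Z_2)$ lie on the same side of $1/2$. If $\mu(Z_3)\ge1-\eta$, they lie on opposite sides. In both cases the three signs multiply to $1$. Fixing $w_0$ in a block, we get $\varphi(w^\dagger w')=\varphi(w_0^\dagger w)\varphi(w_0^\dagger w')$, so the block is positive semidefinite. ∎

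### 3.2 Solving a system

In the model of a certificate, write $u\approx u'$ if $\|u-u'\|=O(\sqrt\varepsilon)$. The constant may depend on the system and the level, but not on the certificate. This relation is preserved by unitaries. Each term of $\varepsilon$ is a quarter of a squared distance, so
$$A_X(e)\psi\approx B_Y(e)\psi,\qquad A_X(\delta v)\psi\approx\psi,\qquad B_Y(\delta v)\psi\approx\psi \tag{1}$$
whenever these letters are defined. We omit the input when its choice does not matter. To solve a system it suffices to show that $A(z)\psi\approx\psi$.

**Lemma 6.** *Suppose that $i=j=1$, or that any two edges lie in a common input of each party. In the model of an $R_{i,j}$-certificate, the vector of a parity word of type $(i,j)$ is preserved up to $\approx$ by the following moves:*

- *(a) permuting the letters of one party;*
- *(b) adding to a letter a star contained in its input;*
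- *(c) adding the same edge to a letter of Alice and a letter of Bob whose inputs contain it;*
- *(d) changing the input of a letter that consists of one edge.*

*Proof.* See Appendix A. ∎

**Example.** Take the triangular prism with vertices $x_k,y_k$ for $k\in\mathbb Z_3$, and edges $s_k=x_{k-1}x_k$, $t_k=y_{k-1}y_k$ and $r_k=x_ky_k$. Attach $z$ to $x_0$. Alice has the inputs $\delta x_k$, Bob has the inputs $\delta y_k$, and both have all single edges.

This system is solved by $R_{1,1}$. Put $u_k=A(s_k)B(t_k)\psi$. For $k=1,2$, Lemma 6 gives
$$u_{k+1}\approx A_{\delta x_k}(s_k+r_k)\,B_{\delta y_k}(t_k+r_k)\psi\approx u_k .$$
For $k=0$ the same steps give $u_1\approx B(t_0)A_{\delta x_0}(s_0+z)\psi$. Comparing with $u_1\approx u_0$ yields $A(z)\psi\approx\psi$.

The system fools every level without mixed types. Choose signs $\xi_e$ uniformly, subject to $\xi_z=-1$ and Alice's three star constraints. Represent her parity word $S$ by the function $v_S=\prod_{e\in F(S)}\xi_e$ in the corresponding real $L^2$ space. Do the same for Bob with his stars.

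A nonempty sum of one party's stars contains at least three edges besides $z$. Hence $1$ and the nine functions $\xi_e$, $e\ne z$, are orthonormal in both spaces. Identify these ten vectors, keep their complements orthogonal, and set $L(ST)=\langle v_S,v_T\rangle$. On pure words $L$ is given by a Gram matrix, so it is positive there.

Every parity letter is represented, up to sign, by one of the ten vectors. The outputs for a pair of inputs are therefore uniform subject to $z=-1$, their star constraints, and agreement on the common edge if there is one. This is a behavior of error zero.

## 4 Relations between levels

### 4.1 Every mixed type is needed

**Proposition 7.** *Let $\Lambda$ be finite and let $(i,j)\notin\Lambda$ be mixed. Some parity system fools $\Lambda$ and is solved by $R_{i,j}$.*

The difficulty is that $\Lambda$ may contain words far longer than $i+j$. In our system, $R_{i,j}$ can combine two large derived constraints, while $\Lambda$ can only change one by a small amount. A deep binary tree separates these two abilities.

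*Proof.* The Example covers $(i,j)=(1,1)$. In the other cases we may add $(1,1)$ to $\Lambda$, so that positivity on $\mathcal W_\Lambda$ makes all probabilities nonnegative. Let $N$ bound $p+q$ on $\Lambda$, and put $g=2i+2j-2$. The integers $D$ and $M$ are chosen below.

**The system.** The vertices are *hubs*, each owned by a party, and *connectors*. A *block* consists of $i-1$ hubs of Alice and $j-1$ hubs of Bob, so it is nonempty. Each party has one further hub, its *center*.

Start with two blocks joined by a *link*, the root. Then perform $D$ rounds. In each round, for every childless link $\{J_1,J_3\}$, create a new block $J_2$ and two child links $\{J_1,J_2\}$ and $\{J_2,J_3\}$. A link and its two children form a *triangle*. The links form a binary tree of depth $D$.

The *support* of a link consists of its two blocks and the two centers. It has $2i-1$ hubs of Alice and $2j-1$ hubs of Bob. Give each link $M$ connectors, each joined by an edge to every hub of the support. Attach $z$ to Alice's center.

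The inputs of a party are the stars of its hubs and all sets of at most $g$ edges. We call the latter *small*. They include the stars of the connectors.

**It is solved by $R_{i,j}$.** Call a parity word $W$ of type $(2i,2j)$ *true* if $\operatorname{Re}L(W)\ge1-O(\varepsilon)$ for all $R_{i,j}$-certificates. If $W=w^\dagger w'$ with $w,w'$ of type $(i,j)$, this means $[w]\approx[w']$. Truth is therefore preserved by moves (b) and (c) on the last letters of the two parties.

We may also permute the last $i$ letters of Alice and, by taking adjoints, her first $i$ letters. If she has only $2i-1$ letters, these ranges overlap and every permutation is allowed. The same holds for Bob when he has $2j-1$ letters.

Let $W$ be true, with one letter for each hub in the support of a link, and let $\kappa$ be a connector of that link. We claim that $W$ can *absorb* $\kappa$: it stays true when each letter receives the edge from its hub to $\kappa$. Split $\delta\kappa=F_A+F_B$ according to the owners of the hubs, and proceed in three steps.

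1. Append $B_{\delta\kappa}(\emptyset)$. Put each letter of Alice last in turn and apply (c). Her letters receive their edges, and the new letter becomes $B_{\delta\kappa}(F_A)$.
2. Append $A_{\delta\kappa}(\emptyset)$ and apply (c) to the edges of $F_A$. Bob's new letter is now trivial, and we delete it. By (b), Alice's new letter becomes $A_{\delta\kappa}(F_B)$.
3. Put each letter of Bob last in turn and apply (c). His letters receive their edges, and Alice's new letter becomes trivial.

For a link $\lambda$, let $W_\lambda$ have one letter for each hub of its support. That letter consists of the edges from the hub to the connectors of $\lambda$ and of its descendants. We show by induction that $W_\lambda$ is true. For a leaf, start from the identity and absorb its connectors.

For $\lambda=\{J_1,J_3\}$, reorder the true words of its children to obtain
$$[c\,w_1]\approx[w_2],\qquad [w_2']\approx[c'w_3].$$
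Here $w_k$ and $w_2'$ collect the letters at the block with the same index, and $c,c'$ collect the letters at the centers. At each hub of $J_2$, the edge sets in $w_2$ and $w_2'$ add up to the star. Thus $[w_2]\approx[w_2']$ by (a) and (b), and $w_1^\dagger(cc')w_3$ is true. Absorbing the connectors of $\lambda$ gives $W_\lambda$.

At the root every letter is a full star, except that $z$ is missing. Adding the stars shows that $A(z)$ is true.

**It fools $\Lambda$.** Give the root weight $1$, and pass one third and two thirds of the weight of each link to its two children. Let $\mu$ spread the weight of each leaf uniformly over its connectors.

The set $\{0\}\cup\{\pm2^k3^{-d}:0\le k\le d\}$ is compact. Hence so is the set $\Sigma$ of sums of $8N^2+1$ of its elements. These sums have odd denominators, so $\Sigma$ has a positive distance $3\eta$ from $1/2$. Choose $D$ and $M$ with
$$2N^2(2/3)^D\le\eta/2,\qquad 2Ng/M\le\eta/2 .$$

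Let $Z$ be the cut of two words with types in $\Lambda$. Let $H$ be the set of hubs whose stars occur as inputs in these words, so that $|H|\le2N$. Call a connector *irregular* if one of its edges lies in a small input occurring in them. There are at most $2Ng<M$ irregular connectors, of total weight at most $\eta/2$.

An edge between a regular connector and a hub outside $H$ is not in $\delta Z$. So if the support of a link has hubs outside $H$, these hubs and the regular connectors of the link are all inside $Z$ or all outside it. Call this the *side* of the link. Give the remaining links arbitrary sides.

At most $2N$ blocks are contained in $H$, so at most $2N^2$ links have both blocks contained in $H$. These links lie in at most $4N^2$ triangles. In any other triangle, two blocks have a hub outside $H$, and all three links have the same side. The side therefore changes from parent to child at most $8N^2$ times.

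The total weight of the leaves whose side is inside $Z$ equals $0$ or $1$, according to the side of the root, plus one signed link weight for each change. It thus belongs to $\Sigma$. It differs from $\mu(Z)$ only through irregular connectors and at most $2N^2$ leaves, hence by at most $\eta$. This gives condition 1 of Proposition 5.

Since $(i,j)\notin\Lambda$, each word has fewer than $i$ letters of Alice or fewer than $j$ letters of Bob. Among three words, two are of the same kind, say the first. For this pair, $H$ contains at most $2i-2$ hubs of Alice, so no link has an arbitrary side.

If her center is outside $H$, all links have its side. Otherwise $i\ge2$ and $H$ contains at most $2i-3$ of her other hubs. Then at most one block is contained in $H$, and again all links have the same side. Hence $\mu(Z)\le\eta$ or $\mu(Z)\ge1-\eta$, which is condition 2. ∎

### 4.2 Pure types and the reach

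Pure types behave differently, because a model supplies pure words of any length. The next proof is related to the extension of positive definite functions on free groups [18].

**Lemma 8.** *Let $\Lambda$ be finite, with $\ell=\alpha+\alpha_1$ and $k=\lfloor\ell/2\rfloor$. Let $L$ be a Hermitian functional that reproduces a behavior $P$. Suppose that for all $O$ in the span of the words of type $(k,\beta)$ we have $L(O^\dagger O)\ge0$ and, if $\ell$ is odd, $L(O^\dagger E_aO)\ge0$ for all $a$. Then $P\in Q^\Lambda$.*

*Proof.* Form $\mathcal H$ from the words of type $(k,\beta)$. We first find projective measurements for Alice, on a space containing $\mathcal H$, such that
$$\langle[T],S[T']\rangle=L(T^\dagger ST') \tag{2}$$
whenever $S$ has type $(\ell,0)$ and $T,T'$ have type $(0,\beta)$.

For even $\ell$, use Lemma 3 and split $S$ in the middle. For odd $\ell$, the forms $L(O^\dagger E_aO')$ define a POVM on $\mathcal H$ for each input. Take Naimark dilations on a common space. If $O$ has type $(k-1,\beta)$, the vector $E_a[O]$ projects to $[E_aO]\in\mathcal H$ and has the same norm, so the two are equal. Splitting $S$ around its middle letter gives (2).

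Fix a character $\chi$ of $\mathcal A_B$, given by deterministic outputs. Then $\mathcal A=\mathcal A_A\oplus\mathcal I$, where $\mathcal I=\mathcal A_A\otimes\ker\chi$ is a $*$-ideal. Define $L'(S)=\langle\psi,S\psi\rangle$ on $\mathcal A_A$, and $L'=L$ on $\mathcal I$. This functional reproduces $P$.

The space $\mathcal W_\Lambda$ is spanned by elements $ST$ of two kinds. In the first, $T=1$ and $S$ has $\alpha$ letters. In the second, $T\in\ker\chi$ is a combination of words of type $(0,\beta)$ and $S$ has $\alpha_1$ letters. For any two such elements,
$$L'\big((ST)^\dagger S'T'\big)=\langle S[T],S'[T']\rangle .$$
This is the definition of $L'$ if both are of the first kind. Otherwise $S^\dagger S'$ has at most $\ell$ letters, and it follows from (2). Thus $L'$ is positive on $\mathcal W_\Lambda$. ∎

For instance, $1+AB$ implies $1+AA'$. The next result shows that such exchanges can never increase the reach.

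**Proposition 9.** *Let $\Lambda$ be finite and let $m=\alpha+\alpha_1+1$. Some parity system fools $\Lambda$ and is solved by every finite level in which Alice's reach is at least $m$.*

*Proof.* Put $h=\lfloor m/2\rfloor$. Take a grid with $2h$ rows and $5m$ columns. If $m$ is odd, add an *apex* adjacent to all vertices of row $1$, and count it as a further row. Replace every edge by a *bundle* of $2\beta+1$ parallel edges, and attach $z$ in the last column. Alice's inputs are the stars, and Bob's are the single edges. We abbreviate $A_{\delta v}$ to $A_v$.

**It fools $\Lambda$.** Let $\mu$ be uniform on the grid vertices. Suppose that $w$ has type $(m-1,2\beta)$ and $F(w)=\delta Z$. Let $H$ consist of the at most $m-1$ vertices whose stars occur as inputs in $w$.

Bob's letters cannot cover a bundle, so adjacent vertices outside $H$ lie on the same side of $Z$. One of the $m$ rows avoids $H$, and it connects all the columns that avoid $H$. Hence $\mu(Z)\le1/5$ or $\mu(Z)\ge4/5$.

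Proposition 5, with $\eta=1/5$, now applies to every set of parity words whose quotients $w^\dagger w'$ have type $(m-1,2\beta)$. For fixed $X,Y$, the words $A_X(F)B_Y(F')$ form such a set, so $\varphi$ gives nonnegative probabilities. The words $w$ of type $(\lfloor(m-1)/2\rfloor,\beta)$ form another. When $m-1$ is odd, so do the words $A_X(F)w$ for fixed $X$. The hypotheses of Lemma 8 therefore hold.

**It is solved when the reach is at least $m$.** Let $U$ be a parity word of Alice with at most $m$ letters, and let $B=B(e)$. Split $U$ into a part short enough to be a pure word of the solving level and a part short enough to accompany $B$. Doing this in both orders gives
$$\langle\psi,UB\psi\rangle=L(UB)=\langle\psi,BU\psi\rangle .$$
It follows that $\|U\psi-B\psi\|=\|U^\dagger\psi-B\psi\|$.

Call a parity word $W$ of Alice *fixed* if $W\psi\approx\psi$. Products and adjoints of fixed words are fixed, whatever their length. If $W$ is fixed, then $U=A_X(e)W$ satisfies $U\psi\approx B\psi$. When $U$ has at most $m$ letters, we get $U^\dagger\psi\approx B\psi\approx A_{X'}(e)\psi$. This proves the following rule.

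(∗) If $W$ is fixed, $e\in X\cap X'$, and $A_X(e)W$ has at most $m$ letters, then $A_X(e)WA_{X'}(e)$ is fixed.

Here adjacent letters with the same input count as one. By (∗), the word $A_v(F)A_{v'}(F)$ is fixed when $F$ is the bundle between $v$ and $v'$. By (1), so is $A_v(\delta v)$.

Let $r$ be one of these words, and let $W_1W_2$ be fixed. If $W_2^\dagger rW_2$ has at most $m$ letters, it is fixed, as we see by applying (∗) one edge at a time from the inside. Then $W_1rW_2$ is fixed. The same conclusion holds if $W_1rW_1^\dagger$ has at most $m$ letters.

We sweep the grid from left to right. We keep a fixed word with one letter for each vertex of the current column and one for the apex, with the rows in the order
$$h+1,\dots,2h,\ (\text{apex}),\ 1,\dots,h .$$
Initially all letters are trivial. Each letter other than the apex has at most $h-1$ letters between it and the nearer end of the word. The following operations are therefore allowed.

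- Add the bundle between rows $h$ and $h+1$ to the two end letters. This is (∗).
- Add any other vertical bundle to its two adjacent letters. The conjugated word has at most $2h-1$ letters, or $2h+1=m$ for a bundle at the apex.
- Add a star to its letter. The same bounds hold.
- Replace $A_v(F)$ by $A_{v'}(F)$, where $F$ is the bundle from $v$ to its right neighbor $v'$. The conjugated word has at most $2h$ letters.

In each column, add all vertical bundles, including the one to the apex, and then all the stars of the column. Each letter of the column is left with its right bundle, and we advance it. After the last column only $z$ and the full star of the apex, if there is one, remain. Removing that star shows that $A(z)$ is fixed. ∎

### 4.3 Comparison of finite levels

**Theorem 10.** *Let $\Lambda$ and $\Lambda'$ be finite levels.*

1. *They are equivalent if and only if they are equal.*
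2. *If $\Lambda'$ is balanced, then $\Lambda$ implies $\Lambda'$ if and only if $\Lambda'\subseteq\Lambda$. When the inclusion fails, some parity system fools $\Lambda$ and is solved by $\Lambda'$.*
3. *If $\Lambda'$ is not balanced, it is implied by a finite level that does not contain it.*

*Proof.* 1. By Proposition 7, equivalent levels have the same mixed types, and hence the same $\alpha_1$ and $\beta_1$. By Proposition 9 and its version for Bob, they have the same reaches, and hence the same $\alpha$ and $\beta$.

2. Inclusion clearly gives implication. If $\Lambda$ misses a mixed type of $\Lambda'$, apply Proposition 7. If it misses a pure type, say $\alpha'>\alpha$, then $\alpha_1'\ge\alpha'-1\ge\alpha\ge\alpha_1$. Alice's reach is thus larger in $\Lambda'$, and Proposition 9 applies.

3. Say $\alpha'\ge\alpha_1'+2$. Alice's reach in $\Lambda'$ is then at most $2(\alpha'-1)$. By Lemma 8, $R_{\alpha'-1,\beta'}$ implies $\Lambda'$, although it omits $(\alpha',0)$. ∎

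### 4.4 Levels that characterize the quantum set

Call $\Lambda$ *complete* if $Q^\Lambda=Q$ in every scenario. By the compactness argument in Theorem 8 of [1], this means that the finite levels inside $\Lambda$ form a convergent hierarchy.

**Theorem 11.** *A level is complete if and only if it contains all the types $(p,1)$ or all the types $(1,q)$.*

Sufficiency is essentially the convergence of the one-sided hierarchies [9, 10]. The new part is necessity: pure words of every length, together with any finite set of mixed types, are not enough.

*Proof.* Take the model of a certificate for the level $\mathbb N\times\{0,1\}$. Alice's operators act by left multiplication on a dense subspace. They preserve each subspace $[E_b\mathcal A_A]$, and hence the orthogonal complement of the sum of these subspaces over an input. They therefore commute with Bob's projectors, and $P\in Q$. The other case is symmetric.

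If neither condition holds, all mixed types of $\Lambda$ lie in some $R_{K,K}$. Appendix B gives a non-quantum behavior with a certificate for the union of $R_{K,K}$ and all pure types. ∎

## 5 Applications

### 5.1 Bell inequalities with prescribed bounds

For a Bell expression $I$, write $I_\Lambda$, $I_Q$ and $I_C$ for its maxima over $Q^\Lambda$, over $Q$ and over local behaviors. The bound $I_\Lambda$ can only decrease when $\Lambda$ grows. For balanced levels there is no other restriction.

**Theorem 12.** *Let $\mathcal F$ be a finite family of balanced levels. Let $f:\mathcal F\to\mathbb R$ satisfy $f(\Lambda)\ge f(\Lambda')$ whenever $\Lambda\subseteq\Lambda'$, and let $c\le\min f$. There is a Bell expression with*
$$I_\Lambda=f(\Lambda)\quad(\Lambda\in\mathcal F),\qquad I_Q=\min f,\qquad I_C=c .$$

*Proof.* Add the union $\Lambda_{\max}$ of the family to $\mathcal F$, with value $\min f$.

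We combine scenarios by taking the disjoint union of their inputs. A $\Lambda$-certificate for the union restricts to each part. Conversely, $\Lambda$-certificates for the parts can be multiplied. Indeed, the algebra of the union maps onto the tensor product of their algebras, and $\mathcal W_\Lambda$ maps into the tensor product of their spaces $\mathcal W_\Lambda$.

For each pair $\gamma=(\Lambda,\Lambda')$ in $\mathcal F$ with $\Lambda'\not\subseteq\Lambda$, take a system that fools $\Lambda$ and is solved by $\Lambda'$. Let $\varepsilon_\gamma$ be its error. Let $z_\gamma$ be the sign that Bob gives its edge $z$ on some fixed input.

Combine all these systems, and give Alice one more input whose outputs are the members of $\mathcal F$. Let $p_\gamma$ be the probability that she outputs the first member of $\gamma$ while $z_\gamma=+1$. Define
$$I=\sum_{\Lambda\in\mathcal F}f(\Lambda)P(\Lambda)-C\sum_\gamma(\varepsilon_\gamma+p_\gamma).$$

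Fix $\Lambda'\in\mathcal F$ and a behavior in $Q^{\Lambda'}$. An output $\Lambda\supseteq\Lambda'$ earns at most $f(\Lambda')$. Any other output has
$$P(\Lambda)\le p_\gamma+\Pr[z_\gamma=-1]\le p_\gamma+K\varepsilon_\gamma,\qquad\gamma=(\Lambda,\Lambda'),$$
where $K\ge1$ serves for all the systems. Thus $I_{\Lambda'}\le f(\Lambda')$ once $C\ge K(\max f-\min f)$.

To attain this value, let Alice always output $\Lambda'$. Use the fooling certificate in each system whose pair begins with $\Lambda'$, and answer $+1$ in all the others. No pair begins with $\Lambda_{\max}$, so for that level the behavior is deterministic. Hence $I_C=I_Q=\min f$.

Finally, add a multiple $\theta\,(\mathrm{CHSH}-2\sqrt2)$, $\theta\ge0$, on fresh inputs. Tsirelson's bound already holds at order one [1], so this changes neither $I_Q$ nor any $I_\Lambda$. It lowers $I_C$ by $\theta(2\sqrt2-2)$, and we choose $\theta$ to obtain $c$. ∎

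The following consequence is an analogue of the theorem of Greenbaum, Pták and Strakoš on GMRES [19]. Write $I_n$ for the bound of order $n$.

**Corollary 13.** *For any real numbers $c_1\ge\dots\ge c_N\ge c$, there is a Bell expression with $I_n=c_n$ for $n\le N$, quantum bound $c_N$, and local bound $c$.*

In particular, every step of the standard hierarchy is strict in some scenario, and every $n$ is the first tight order of some inequality. The bounds may also stall and drop again at any prescribed finite set of orders.

### 5.2 One-sided hierarchies

The one-sided test of order $N$ [9] requires $L(E_a\,O^\dagger O)\ge0$ for Bob's polynomials $O$ of degree at most $N$. It follows from $R_{1,N}$, and the test in the other direction follows from $R_{N,1}$. For the two directions imposed together, Wang [11] obtains a finite separation from the standard hierarchy and leaves an unbounded separation open.

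The level $R_{1,N}\cup R_{N,1}$ is balanced and omits $(2,2)$. By Theorem 12, for every $N$ there is a Bell inequality whose quantum bound is reached at order four, but not by the two one-sided tests of order $N$ combined. The separation is thus unbounded if the scenario may depend on $N$. The examples of [11] have a fixed scenario, and we do not settle that version.

## 6 Discussion and open questions

Among balanced levels, inclusion is the only source of implications, and monotonicity is the only constraint on finitely many Bell bounds. Our separating scenarios are large, however, and have many outputs. The results therefore concern relations valid in all scenarios. Several questions remain.

- Is there one scenario in which every step of the standard hierarchy is strict? Does Theorem 12 hold with two outputs per input?
- Which levels imply a given unbalanced level? Propositions 7 and 9 give necessary conditions and Lemma 8 gives a sufficient one, but we have not closed the gap between them.
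- Can two different infinite levels be equivalent without being complete?
- What are the corresponding statements for three or more parties? The proof of Proposition 7 finds two words of the same kind among three, which uses that there are only two parties.

## Appendix A. Proof of Lemma 6

Let $S$ be a parity word of Alice with at most $i$ letters. Lemma 3 and (1) give
$$B(e)S\psi=SB(e)\psi\approx SA(e)\psi. \tag{A1}$$

We first prove (a), which is vacuous if $i=j=1$. By (A1), $A(e)A(e')\psi\approx B(e')B(e)\psi$. Bob can measure both edges with one input, so
$$A(e)A(e')\psi\approx A(e')A(e)\psi \tag{A2}$$
for any choice of Alice's inputs.

Now let $S$ have at most $i-1$ letters. We show that $A_X(e)S\psi\approx SA_X(e)\psi$ by induction on the total number of edges in $S$. Write $S=S'A(e')$, removing one edge from its last nontrivial letter. Then
$$A_X(e)S\psi\approx B(e')A_X(e)S'\psi\approx B(e')S'A_X(e)\psi\approx S'A_X(e)A(e')\psi\approx SA_X(e)\psi .$$
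The four steps use (A1), the induction hypothesis, (A1) and (A2).

Next, $A_X(F)S\psi\approx SA_X(F)\psi$ follows by induction on $|F|$:
$$SA_X(F+e)\psi\approx B(e)SA_X(F)\psi\approx B(e)A_X(F)S\psi\approx A_X(F)SA_X(e)\psi\approx A_X(F+e)S\psi .$$
Multiplying on the left, we can cyclically shift any suffix of a word with $i$ letters. These shifts generate all permutations. In a mixed word, Lemma 3 lets us put Bob's letters on the left first. The argument for Bob is symmetric, and (a) follows.

By (a), it suffices to prove the other moves for last letters. Moves (b) and (d) then follow from (1). For (c), let Alice's word $S$ end with a letter of $X$ and Bob's word $T$ with a letter of $Y$. By (A1),
$$TB_Y(e)\,SA_X(e)\psi\approx TB_Y(e)B_Y(e)S\psi=TS\psi .\qquad∎$$

## Appendix B. Pure words do not complete a finite level

Fix $K\ge1$, and let $\Lambda$ be the union of $R_{K,K}$ and all pure types. Take the complete bipartite graph with $n$ left and $n$ right vertices, where $n\ge80K$ is odd. Attach $z$ to a right vertex. Both parties have all unions of two stars as inputs. Each also has one binary input, with a distinguished projector $\Pi_A$ or $\Pi_B$.

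For small $\tau>0$ we construct behaviors in $Q^\Lambda$ with the following properties.

1. The parties always agree on common edges.
2. For each left vertex $v$, the probability that $\Pi_A$ occurs and $B(\delta v)=-1$ is $O(\tau^2)$.
3. For each right vertex $v$, the probability that $\Pi_B$ occurs and $A(\delta v)=-1$ is $O(\tau^2)$. So is the probability that $\Pi_B$ occurs and $A(z)=+1$.
4. The probability that $\Pi_A$ and $\Pi_B$ both occur is at least $\tau/4$.

**These behaviors are not quantum for small $\tau$.** In a commuting model, property 1 gives $A(e_1)\cdots A(e_r)\psi=B(e_r)\cdots B(e_1)\psi$ for any choice of inputs. Any two edges lie in a common input, so adjacent factors can be exchanged, or cancelled if their edges are equal. The vector therefore depends only on $\sum_k e_k$. In particular,
$$\zeta:=\prod_{v\text{ left}}B(\delta v)\,\psi=A(z)\prod_{v\text{ right}}A(\delta v)\,\psi .$$
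Properties 2 and 3 give $\Pi_A\zeta=\Pi_A\psi+O(\tau)$ and $\Pi_B\zeta=-\Pi_B\psi+O(\tau)$. Hence $\|\Pi_A\Pi_B\psi\|^2=O(\tau^2)$, which contradicts property 4.

**Two signed measures.** Let $x$ be an assignment of signs to the edges, and write $x^F=\prod_{e\in F}x_e$. Say that $F$ is *$r$-covered* if it lies in a union of $r$ stars.

The functional $\varphi$ of Section 3.1 depends only on $F(w)$, so it defines a signed measure on the assignments $x$. Call this measure $\nu_A$ when $\mu$ is uniform on the right vertices, and $\nu_B$ when $\mu$ is uniform on the left vertices.

Adding a left star to $F$ does not change $\nu_A(x^F)$. Adding a right star does not change $\nu_B(x^F)$, while adding $z$ reverses its sign. The two measures are therefore supported, respectively, on the nonempty sets
$$U_A=\{x:x^{\delta v}=1\text{ for left }v\},\qquad U_B=\{x:x_z=-1,\ x^{\delta v}=1\text{ for right }v\}.$$

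If $\delta Z$ is $16K$-covered, all vertices outside the cover lie on the same side of $Z$. The two weights of $Z$ are then both at most $1/5$ or both at least $4/5$. Thus $\nu_A(x^F)=\nu_B(x^F)$ for $16K$-covered $F$. By Proposition 5, both measures are positive on the span of the $x^F$ with $8K$-covered $F$.

**One functional for each party.** Map $\mathcal A$ onto the commutative algebra of functions of $(x,s,y,t)$. Here $x,y$ are the signs of Alice and Bob, and $s,t\in\{0,1\}$ represent $\Pi_A,\Pi_B$. Alice's monomials are $x^F$ and $sx^F$. Call such a monomial *short* if $F$ is $4K$-covered, and do likewise for Bob.

Let $\mathcal S$ consist of the products of one short monomial of each party. Let $\mathcal S_A$ be $\mathcal S$ together with all of Alice's monomials, and define $\mathcal S_B$ similarly.

Let $u$ be the uniform distribution of $(x,s,t)$. Let $\pi$ be the sum of the uniform distributions on the three sets
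$$\{s=t=0\},\qquad\{x\in U_A,\ s=1,\ t=0\},\qquad\{x\in U_B,\ s=0,\ t=1\}.$$
Define $L_A$ by putting $y=x$ and integrating against
$$\pi+\tau\,\nu_A\otimes\delta_{s=t=1}+C\tau^2u .$$
Define $L_B$ in the same way with $\nu_B$.

After putting $y=x$, an element of the span of $\mathcal S_A$ has the form $f=f_0+sf_1+tf_2+stf_3$, where $f_2$ and $f_3$ involve only $8K$-covered sets. If $\pi(|f|^2)=0$, then $f_0=0$ and $f_1$ vanishes on $U_A$. In that case
$$\nu_A\big(|f(\cdot,1,1)|^2\big)=\nu_A\big(|f_2+f_3|^2\big)\ge0 .$$

In general, split $f=f'+f''$ within this span, with $f'$ in the null space of $\pi$ and $f''$ orthogonal to that space in $L^2(u)$. The first two terms of $L_A(|f|^2)$ are at least
$$c_1\|f''\|^2-c_2\tau\big(\|f'\|\,\|f''\|+\|f''\|^2\big)$$
for constants $c_1,c_2>0$. For a suitable $C$ and all small $\tau$, this is at least $-C\tau^2\|f\|^2$. Thus $L_A$ is positive on the span of $\mathcal S_A$. Likewise $L_B$ is positive on the span of $\mathcal S_B$, and we may use the same $C$.

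**Gluing.** The two real Gram matrices agree on $\mathcal S$. Identifying their common part gives vectors $v_m$, $m\in\mathcal S_A\cup\mathcal S_B$, in one real Hilbert space. For monomials $m_A$ of Alice and $m_B$ of Bob, put
$$L(m_Am_B)=\begin{cases}L_A(m_Am_B)&\text{if }m_B\text{ is short},\\ L_B(m_Am_B)&\text{if }m_A\text{ is short},\\ \langle v_{m_A},v_{m_B}\rangle&\text{otherwise.}\end{cases}$$
The first two lines agree when both apply.

The image of $\mathcal W_\Lambda$ is spanned by pure monomials and by mixed monomials whose two parts are $2K$-covered. We claim that $L(mm')=\langle v_m,v_{m'}\rangle$ for any two of these.

- If each is mixed or belongs to Alice, both lie in $\mathcal S_A$ and Bob's part of $mm'$ is short. The first line applies.
- If each is mixed or belongs to Bob, the second line applies in the same way.
- If one belongs to Alice and the other to Bob, each of the three lines gives the inner product whenever it applies.

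Hence $L$ is positive on $\mathcal W_\Lambda$. Dividing by $L(1)=3+\tau+C\tau^2$ gives a $\Lambda$-certificate, whose probabilities are nonnegative because $(1,1)\in\Lambda$. On words of type $(1,1)$ we have $L=L_A=L_B$. Property 1 holds because $y=x$. Properties 2 and 3 follow from the supports of $\pi$, $\nu_A$ and $\nu_B$. Property 4 follows from $L(st)\ge\tau$. ∎
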